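# Effective Resistance Gossiping on Unweighted Graphs: The Worst-Case Averaging Time for Every Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In effective resistance (ER) gossiping, the nodes of a network compute their average through pairwise exchanges, and each edge is used with probability proportional to its effective resistance. Can, Soori, Aybat, Dehnavi and Gürbüzbalaban bounded the $\varepsilon$-averaging time of this method by $O(Dn^3\log(1/\varepsilon))$ on connected, simple, unweighted graphs with $n$ nodes and diameter $D$. For the same graphs and $0<\varepsilon\le 1/4$, we improve the bound to $O(D^{2/3}n^{7/3}\log(1/\varepsilon))$. We then determine the worst case over graphs of diameter at most $D$, up to absolute constants, for all $2\le D\le n-1$. The new bound is tight once $D$ exceeds a constant multiple of $\log\log n$. For fixed $D$, the worst case has order $n^{2+\alpha_D}\log(1/\varepsilon)$, where the explicit exponents $\alpha_2,\alpha_3,\ldots=0,\frac15,\frac14,\frac5{17},\ldots$ increase to $\frac13$. We also find the exact order of the averaging time on $c$-barbell graphs.

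**Keywords:** distributed averaging · randomized gossiping · effective resistance · spectral gap

## 1 Introduction

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected, simple, unweighted graph on $n\ge3$ nodes. These assumptions hold throughout the paper. If every edge is a unit resistor, the effective resistance $R_{ij}$ is the voltage needed to drive a unit current between $i$ and $j$. It equals one on a bridge and is small on an edge with many short detours. Aybat and Gürbüzbalaban [1] proposed sampling edges in proportion to $R_{ij}$ in randomized gossiping, so that bottlenecks are used more often. They also gave a decentralized method for computing these weights.

The first guarantees for this scheme are due to Can et al. [2]. On the barbell graph they showed that ER gossiping needs $\Theta(n^2\log(1/\varepsilon))$ steps, whereas uniform and Metropolis weights need $\Theta(n^3\log(1/\varepsilon))$. For a general graph of diameter $D$, they proved that the spectral gap is at least $1/(6Dn^3)$. The factor $D$ can be removed by combining known facts (see Section 2.3), but the resulting bound is still cubic. This leaves open whether ER weights are subcubic on every graph of small diameter.

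**Contributions.** First, we show that the spectral gap of ER gossiping is at least $1/(8D^{2/3}n^{7/3})$ (Result 1). This gains a factor of order $D^{1/3}n^{2/3}$ over [2], and a factor of order $(n/D)^{2/3}$ over the cubic bound.

Second, we prove upper and lower bounds on the worst-case averaging time that match up to absolute constants, for every diameter bound $2\le D\le n-1$ and every $0<\varepsilon\le1/4$ (Result 2). In particular, the barbell is not the worst graph of diameter three: the worst order there is $n^{11/5}\log(1/\varepsilon)$.

Third, an elementary argument closes the gap between the upper and lower bounds of [2] for $c$-barbell graphs (Result 3).

**Related work.** Boyd et al. [3] reduced the averaging time to a spectral gap. The cubic guarantee for Metropolis gossiping follows from an eigenvalue bound of Olshevsky [4]. David and Feige [5] studied random walks with the weights $1/\min(d_i,d_j)$, which ER weights dominate. Suliman and Weinstein [6] studied $\ell_\infty$-Lewis weights, a different reweighting defined through resistances.

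Weights designed for the given graph can be faster than ER weights. The weighted breadth-first search tree of Olesker-Taylor and Zanetti [7, Theorem C] yields a gossiping algorithm with averaging time $O(nD^2\log(1/\varepsilon))$. Our lower bounds concern the ER rule only.

The closest work in technique is that of Filtser, Kapralov and Nouri [8]. They proved that spectral sparsifiers of unweighted graphs are $\tilde O(n^{2/3})$-spanners, and that this is nearly tight for ER sampling. We share two ideas with them: bounding resistances from below through the sizes of layers, and making a shortcut light by laying it across a thick chain. They bound hop distances using breadth-first layers, while we bound resistances in the reweighted graph using level sets of a potential. Our hierarchy of shortcuts, and the induction showing that it is optimal, are in the spirit of the bounded-hop range assignments of Kirousis, Kranakis, Krizanc and Pelc [9].

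**Outline.** Section 2 describes the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Three propositions are proved in Appendix A, using lemmas from Appendix B.

**Notation.** We write $d_i$ for the degree of $i$ and $d(i,j)$ for the graph distance. An *$h$-ball* is a set $\{j:d(x,j)\le h\}$ with $x\in\mathcal N$. For $S\subseteq\mathcal N$, $\partial S$ is the set of edges with exactly one end in $S$. For $g:\mathcal N\to\mathbb R$ with mean $\bar g$, let $\operatorname{Var}(g)=\sum_i(g(i)-\bar g)^2$. For an edge $e=\{i,j\}$, let $|\nabla_eg|=|g(i)-g(j)|$. Sums over edges count each edge once. Logarithms are natural unless a base is shown, and all constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Randomized gossiping

Node $i$ starts with a value $y_i^0$, and $\bar y$ is the average of these values. At each step, independently of the past, node $i$ contacts its neighbor $j$ with probability $P_{ij}$, and both replace their values by the mean of the two. With the remaining probability $1-\sum_{i,j}P_{ij}$, nothing happens. The *$\varepsilon$-averaging time* is
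$$T_{ave}(\varepsilon,P)=\sup_{y^0\ne0}\ \inf\Big\{k:\ \mathbb P\big(\|y^k-\bar y\mathbf 1\|\ge\varepsilon\|y^0\|\big)\le\varepsilon\Big\}.$$
The expected iteration matrix is $\overline W_P=I-\frac12\sum_{i,j}P_{ij}(e_i-e_j)(e_i-e_j)^\top$, where $e_i$ is the $i$-th standard basis vector. Let $\lambda_{n-1}(\overline W_P)$ be its second largest eigenvalue. The spectral gap is
$$\Delta(P)=1-\lambda_{n-1}(\overline W_P)=\min_{g\text{ nonconstant}}\frac{\sum_{e=\{i,j\}\in\mathcal E}(P_{ij}+P_{ji})|\nabla_eg|^2}{2\operatorname{Var}(g)}.\tag{1}$$

We use the following form of [3, Theorem 3]. Its short proof is recalled in Appendix B.

**Theorem 1.** *If $\Delta(P)>0$ and $0<\varepsilon\le1/4$, then*
$$\frac{\log(1/\varepsilon)}{4\Delta(P)}\le T_{ave}(\varepsilon,P)\le\frac{4\log(1/\varepsilon)}{\Delta(P)}.$$

### 2.2 Electrical networks

The facts in this subsection are standard; see [10, Chapter 2]. Given conductances $w_e>0$, put $Q_w(g)=\sum_ew_e|\nabla_eg|^2$. The resistance between disjoint nonempty sets $A,B\subset\mathcal N$ is given by
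$$R_w(A,B)^{-1}=\min\{Q_w(g):\ g|_A=0,\ g|_B=1\}.$$
On single nodes, $R_w$ is a metric, it does not increase when conductances increase, and
$$(g(i)-g(j))^2\le R_w(i,j)\,Q_w(g)\qquad\text{for all }g.\tag{2}$$

The *unit-current potential* $\varphi$ from $A$ to $B$ is the minimizer above multiplied by $r=R_w(A,B)$. It takes values in $[0,r]$ and satisfies $Q_w(\varphi)=r$. The numbers $w_{ij}(\varphi(j)-\varphi(i))$ form a unit flow from $A$ to $B$. Suppose that $S$ is $A$, or $\mathcal N\setminus B$, or a nonempty proper set of the form $\{\varphi\le t\}$ or $\{\varphi<t\}$. Then this flow crosses $\partial S$ in one direction only, so
$$\sum_{e\in\partial S}w_e|\nabla_e\varphi|=1.\tag{3}$$
Finally, Thomson's principle states that $R_w(A,B)\le\sum_eF_e^2/w_e$ for every unit flow $F$ from $A$ to $B$.

For unit conductances we write $Q$, $R(A,B)$ and $R_{ij}$. Applying (2) to the indicator of one endpoint gives the familiar bound
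$$R_{ij}\ge 1/\min(d_i,d_j).\tag{4}$$

### 2.3 Uniform, Metropolis and ER gossiping

The uniform, lazy Metropolis and ER rules are given, for $\{i,j\}\in\mathcal E$, by
$$P^u_{ij}=\frac1{nd_i},\qquad P^m_{ij}=\frac1{2n\max(d_i,d_j)},\qquad P^r_{ij}=\frac{R_{ij}}{2(n-1)}.$$
The entries of $P^r$ sum to one by Foster's identity $\sum_eR_e=n-1$.

By (4), $P^r_{ij}\ge P^m_{ij}$. Together with (1) and [4, Lemma 2.2], this gives
$$\Delta(P^r)\ge\Delta(P^m)\ge\frac1{71n^3}.$$
This is the cubic bound mentioned in the introduction.

## 3 Main Results

Our first result replaces the general bound of [2].

**Result 1.** *If $\mathcal G$ has diameter at most $D$, then*
$$\lambda_{n-1}(\overline W_{P^r})\le1-\frac1{8D^{2/3}n^{7/3}}.$$
*Consequently, $T_{ave}(\varepsilon,P^r)\le32\,D^{2/3}n^{7/3}\log(1/\varepsilon)$ for $0<\varepsilon\le1/4$.*

To describe the exact worst case, define for integers $h\ge1$ and $D\ge2$
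$$\theta_{2h}=3^{1-h},\qquad\theta_{2h+1}=\tfrac12\,3^{1-h},\qquad\alpha_D=\frac{1-\theta_D}{3-\theta_D},$$
and put
$$h_n=\lceil\log_3\log n\rceil,\qquad\Lambda(n,D)=n^{\alpha_D}\max\{1,\,D-2h_n\}^{2/3}.$$

**Result 2.** *Let $n\ge3$ and $2\le D\le n-1$. With maxima taken over all connected, simple, unweighted graphs with $n$ nodes and diameter at most $D$,*
$$\frac{n^2\Lambda(n,D)}{3600}\le\max_{\mathcal G}\frac1{\Delta(P^r)}\le872\,n^2\Lambda(n,D).$$
*Consequently, uniformly in $n$, $D$ and $0<\varepsilon\le1/4$,*
$$\max_{\mathcal G}T_{ave}(\varepsilon,P^r)=\Theta\big(n^2\Lambda(n,D)\log(1/\varepsilon)\big).$$

For $D>4h_n$ we have $\Lambda(n,D)=\Theta(D^{2/3}n^{1/3})$, so Result 1 is tight in that range. For small fixed $D$, the exponents of $n$ are as follows.

| $D$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Upper bound in [2] | 3 | 3 | 3 | 3 | 3 | 3 |
| Exact exponent $2+\alpha_D$ | 2 | 11/5 | 9/4 | 39/17 | 30/13 | 123/53 |

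A *$c$-barbell graph* is a row of $c$ cliques of size $\tilde n$, with one edge joining each pair of consecutive cliques. Omitting the factor $\log(1/\varepsilon)$, [2] places its averaging time between the orders $c^2\tilde n^2$ and $c^4\tilde n^4$ for ER weights, and between $c^2\tilde n^3$ and $c^4\tilde n^6$ for uniform weights.

**Result 3.** *On a $c$-barbell graph with $c,\tilde n\ge2$, and for $0<\varepsilon\le1/4$,*
$$T_{ave}(\varepsilon,P^r)=\Theta(c^3\tilde n^2\log(1/\varepsilon)),\qquad T_{ave}(\varepsilon,P^u)=\Theta(c^3\tilde n^3\log(1/\varepsilon)).$$

**Remark 2.** Uniform and Metropolis gossiping are already cubic on the barbell graph, whose diameter is three [2]. Result 1 therefore shows that ER weights have an asymptotically smaller worst case than both whenever $3\le D=o(n)$. The comparison of general bounds in [2] gave a constant factor, and only for $D\le11$.

## 4 Proofs of Main Results

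Let $\widehat{\mathcal G}$ be the network on $\mathcal G$ in which edge $e$ has *conductance* $R_e$. Denote its energy and resistances by $\widehat Q$ and $\widehat R$, and let $\widehat R_{\max}=\max_{i,j}\widehat R_{ij}$.

**Lemma 3.** *The spectral gap of ER gossiping satisfies*
$$\Delta(P^r)=\frac1{2(n-1)}\min_{g\text{ nonconstant}}\frac{\widehat Q(g)}{\operatorname{Var}(g)}\ \ge\ \frac2{n^2\widehat R_{\max}}.$$

*Proof.* The equality is (1). For the inequality, (2) gives
$$\operatorname{Var}(g)\le\frac n4(\max g-\min g)^2\le\frac n4\widehat R_{\max}\widehat Q(g).\qquad∎$$

Both upper bounds thus reduce to estimates of $\widehat R_{\max}$.

### 4.1 Proof of Result 1 via potential layers

Fix distinct nodes $s,t$ and let $\rho=\widehat R_{st}$. Let $f$ be the unit-current potential from $s$ to $t$ in $\widehat{\mathcal G}$, so that $f(s)=0$ and $f(t)=\rho$.

**Definition 4 (Layers).** Put $L=\lfloor\rho/4\rfloor$. The *layers* are the sets
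$$V_k=\{i:\ 4k\le f(i)<4k+4\},\qquad k=0,\dots,L.$$
Given a real number $K>0$, a layer is *thin* if it has at most $K$ nodes, and $\tau$ denotes the number of thin layers. An edge between $V_a$ and $V_b$ *skips* the layers $V_k$ with $a<k<b$. We write $q_e$ for the number of thin layers skipped by $e$.

At most $n/K$ layers are not thin. Hence
$$\rho<4(L+1)\le4(\tau+n/K).\tag{5}$$

An edge that skips many thin layers has large resistance in $\mathcal G$, and hence large conductance in $\widehat{\mathcal G}$. It also has a large potential drop. Since the total current is one, such edges must be rare. The next proposition, proved in Appendix A, makes this precise.

**Proposition 5.** *For every $K>0$ and every $k$,*
$$\sum_{e\text{ skips }V_k}q_e^2\le2K.$$
*In particular, $q_e\le\sqrt{2K}$ for every edge. Moreover, if a run of consecutive layers contains at least $q\ge1$ thin layers, then at most $2K/q^2$ edges skip the whole run.*

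**Theorem 6.** *For all distinct nodes $s,t$, we have $\widehat R_{st}\le16\,d(s,t)^{2/3}n^{1/3}$.*

*Proof.* Let $d=d(s,t)$, $X=(2d)^{2/3}n^{1/3}$ and $K=2n/X$. A shortest path from $s\in V_0$ to $t\in V_L$ visits at most $d+1$ layers and skips all the others. By Proposition 5,
$$\tau\le d+1+d\sqrt{2K}.$$
Now $d+1\le\min\{2d,n\}\le X$, while $d\sqrt{2K}=X$ and $n/K=X/2$. So (5) gives $\rho<10X\le16\,d^{2/3}n^{1/3}$. ∎

Result 1 follows from Theorem 6, Lemma 3 and Theorem 1.

### 4.2 Proof of the upper bound in Result 2 via confined balls

Fix $n\ge3$ and $2\le D\le n-1$. In this subsection and the next, we use the parameters
$$\Lambda=\Lambda(n,D),\qquad\omega=\max\{1,D-2h_n\},\qquad K=n/\Lambda,$$
$$h=\min\{h_n,\lfloor D/2\rfloor\},\qquad\beta_l=K^{(1-3^{1-l})/2}\quad(l\ge1).$$
Since $1\le\Lambda\le n^{1/3}D^{2/3}\le n$, we have $1\le K\le n$. Also $h\ge1$, and
$$1=\beta_1\le\beta_l\le\sqrt K,\qquad\beta_{l+1}^3=K\beta_l.\tag{6}$$
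The following arithmetic facts are verified in Appendix B.

**Lemma 7.** *If $D>4h_n$, then $D^{2/3}n^{1/3}\le5\Lambda$. If $D\le4h_n$, then $K\ge n^{1/3}$. In either case, one of the following holds:*

- *(I) $D=2h$ and $\Lambda=\beta_h$;*
- *(II) $D=2h+1$ and $\Lambda^2=\beta_h\sqrt K$;*
- *(III) $D=2h+\omega$ with $\omega\ge2$, $\sqrt K\le5\beta_h$, and $\omega\beta_h/2\le\Lambda\le5\omega\beta_h$.*

The proof of Theorem 6 allows every edge of a path to skip $\sqrt{2K}$ thin layers. From a well-chosen starting node, however, the first few steps of every path are much shorter. Say that a run of consecutive layers *holds* an $l$-ball if its union contains one. The next proposition is proved in Appendix A.

**Proposition 8.** *Suppose $K\ge n^{1/3}$. For each $1\le l\le h_n$ there is a positive integer $m_l\le108\beta_l$ such that every run containing at least $m_l$ thin layers holds an $l$-ball.*

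Let $\mathcal G$ have diameter at most $D$. If $D>4h_n$, then Theorem 6 and Lemma 7 give $\widehat R_{\max}\le80\Lambda$. Suppose now that $D\le4h_n$, so that Proposition 8 applies. We show that $\tau\le435\Lambda$ for every choice of $s,t$.

*Cases (I) and (III).* We claim that
$$\tau\le2m_h+(D-2h)(1+\sqrt{2K}).\tag{7}$$
We may assume $\tau\ge2m_h$. Take an initial run and a final run of layers, disjoint and with exactly $m_h$ thin layers each. They hold $h$-balls, with centers $x$ and $y$, say. The balls are disjoint, so $2h<d(x,y)\le D$.

Delete the first $h$ and the last $h$ edges of a shortest path from $x$ to $y$. What remains is a path of at most $D-2h$ edges joining the two runs. Each thin layer between the runs contains an interior node of this path or is skipped by one of its edges. Proposition 5 now gives (7).

In case (I), (7) gives $\tau\le216\Lambda$. In case (III), we have $\beta_h\le\Lambda$ and $\omega\sqrt K\le10\Lambda$, so $\tau\le216\Lambda+25\Lambda$.

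*Case (II).* Here $\Lambda\le\sqrt K$. Put
$$p=\lceil\sqrt K/\Lambda\rceil\le2\sqrt K/\Lambda,\qquad q=\lceil2\Lambda\rceil\le3\Lambda.$$
Suppose $\tau\ge2pm_h+q$. Then we can choose disjoint runs in the following order: $p$ left runs with $m_h$ thin layers each, a middle run with $q$ thin layers, and $p$ right runs with $m_h$ thin layers each. Choose an $h$-ball in every left run and every right run.

Two disjoint $h$-balls in a graph of diameter at most $2h+1$ are joined by an edge. Hence at least $p^2\ge K/\Lambda^2$ distinct edges skip the middle run. But Proposition 5 allows at most $2K/q^2\le K/(2\Lambda^2)$ such edges. This contradiction shows that
$$\tau<2pm_h+q\le432\,\beta_h\sqrt K/\Lambda+3\Lambda=435\Lambda.$$

In all cases (5) gives $\widehat R_{\max}\le1744\Lambda$. Lemma 3 then yields $1/\Delta(P^r)\le872\,n^2\Lambda$.

### 4.3 Proof of the lower bound in Result 2 via chains of cliques

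Suppose first that $\Lambda<10$. Let $a=\lfloor n/2\rfloor$, and glue cliques of sizes $a+1$ and $n-a$ at one node. The resulting graph has diameter two. Let $g$ be the indicator of the $a$ unshared nodes of the first clique. Edges of that clique have resistance $2/(a+1)$, so $\widehat Q(g)\le2$. Also $\operatorname{Var}(g)=a(n-a)/n\ge2n/9$. By Lemma 3,
$$1/\Delta(P^r)\ge2n(n-1)/9\ge n^2\Lambda/3600.$$

Now suppose that $\Lambda\ge10$, and put $N=\lfloor\Lambda/5\rfloor\ge\max\{2,\Lambda/10\}$. We build a chain of $N$ cliques and reduce its diameter with shortcuts that ER gossiping seldom uses. The shortcuts come from the next proposition, proved in Appendix A.

**Proposition 9.** *There is a graph $H$ on $\{0,\dots,N-1\}$ of diameter at most $D-2$ such that*
$$\sum_{\{a,b\}\in H}|a-b|^3\le2n.$$

Let $k=\lfloor n/N\rfloor\ge n/(2N)$. Partition the $n$ nodes into cliques $C_0,\dots,C_{N-1}$, each of size at least $k$, and mark distinct nodes $v_{a,1},\dots,v_{a,k}$ in $C_a$. Add two kinds of edges:

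- *rail edges* $\{v_{a,l},v_{a+1,l}\}$ for $0\le a<N-1$ and $1\le l\le k$;
- *shortcuts* $\{v_{a,1},v_{b,1}\}$ for $\{a,b\}\in H$, unless already present.

This is a simple graph of diameter at most $D$.

For $a\ne b$, send a unit flow from $v_{a,l}$ to $v_{b,l}$ as follows. Spread it equally over the marked nodes of $C_a$, carry it along the $k$ rails, and collect it inside $C_b$. Thomson's principle gives
$$R_{v_{a,l}v_{b,l}}\le\frac{2(k-1)}{k^2}+\frac{|a-b|}k\le\frac{3|a-b|}k.$$

Let $g$ equal $a$ on $C_a$. Only rail edges and shortcuts contribute to its energy, so
$$\widehat Q(g)\le3(N-1)+\frac3k\sum_{\{a,b\}\in H}|a-b|^3\le3N+\frac{6n}k\le15N.$$
On the other hand, $\operatorname{Var}(g)\ge kN(N^2-1)/12\ge nN^2/32$. By Lemma 3,
$$\frac1{\Delta(P^r)}\ge\frac{n(n-1)N}{240}\ge\frac{n^2\Lambda}{3600}.$$
Together with Section 4.2 and Theorem 1, this proves Result 2.

### 4.4 Proof of Result 3 via resistance diameters

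Here $n=c\tilde n$. Bridges have resistance $1$, and clique edges have resistance $2/\tilde n$. A clique with conductance $2/\tilde n$ on each edge has resistance $1$ between any two nodes. By the triangle inequality, all resistances between nodes are therefore at most $2c-1$, both in $\mathcal G$ and in $\widehat{\mathcal G}$. As in Lemma 3, the minima of $Q/\operatorname{Var}$ and of $\widehat Q/\operatorname{Var}$ are at least $2/(nc)$.

If $g$ assigns to each node the index of its clique, then $Q(g)=\widehat Q(g)=c-1$ and $\operatorname{Var}(g)=n(c^2-1)/12$. So both minima are at most $12/(nc)$.

Every degree lies between $\tilde n-1$ and $\tilde n+1$, so $P^u_{ij}=\Theta(1/(n\tilde n))$ on every edge. By (1),
$$\Delta(P^r)=\Theta\Big(\frac1{n^2c}\Big),\qquad\Delta(P^u)=\Theta\Big(\frac1{n^2\tilde nc}\Big).$$
Theorem 1 completes the proof.

## 5 Conclusions

We determined, up to absolute constants, the worst-case averaging time of ER gossiping on simple unweighted graphs with a given number of nodes and a given bound $D\ge2$ on the diameter. Omitting the factor $\log(1/\varepsilon)$, it is quadratic for $D=2$, reaches order $n^{7/3}$ at $D=2h_n$, and has order $D^{2/3}n^{7/3}$ for $D>4h_n$. For $D\ge3$ and large $n$, the slow examples are thick chains with a few long shortcuts. The chain gives the shortcuts low resistance, so the ER rule rarely samples the edges that make the diameter small.

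## Appendix A: Proofs of Propositions 5, 8 and 9

**Proof of Proposition 5.** Let $\mathcal T$ be the set of indices $k<L$ for which $V_k$ is thin. The last layer is never skipped, so we may assume $\mathcal T\ne\emptyset$.

For $k\in\mathcal T$, put $A_k=\{f\le4k\}$ and $B_k=\{f\ge4k+4\}$. These sets contain $s$ and $t$, respectively, and the nodes outside their union lie in $V_k$. Lemmas 10 and 11 give
$$4\le\widehat R(A_k,B_k)\le3+K\,R(A_k,B_k).$$
Hence there is a function $g_k$ that equals $0$ on $A_k$, equals $1$ on $B_k$, and satisfies $Q(g_k)\le K$.

For nonempty $S\subseteq\mathcal T$, let $g_S=\sum_{k\in S}g_k$, and define
$$\Gamma=\max_{\emptyset\ne S\subseteq\mathcal T}\frac{Q(g_S)}{|S|}.$$
We bound the long edges in terms of $\Gamma$, and then use that bound to control $\Gamma$ itself.

Let $S_e\subseteq\mathcal T$ index the thin layers skipped by $e$. If $q_e\ge1$, then $|\nabla_eg_{S_e}|=q_e$, and (2) gives
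$$R_e\ge q_e^2/Q(g_{S_e})\ge q_e/\Gamma.$$
Also $|\nabla_ef|\ge4q_e$. For any $k<L$, every edge that skips $V_k$ lies in $\partial\{f\le4k\}$. Applying (3) in $\widehat{\mathcal G}$, we obtain
$$\sum_{e\text{ skips }V_k}q_e^2\le\frac\Gamma4\sum_{e\in\partial\{f\le4k\}}R_e|\nabla_ef|=\frac\Gamma4.\tag{8}$$

Now let $S$ attain the maximum defining $\Gamma$. Consider an edge $e$ with ends in $V_a$ and $V_b$, where $a\le b$. If $k<a$, both ends lie in $B_k$, and if $k>b$, both lie in $A_k$. Therefore
$$|\nabla_eg_S|\le|S\cap S_e|+\sum_{k\in S\cap\{a,b\}}|\nabla_eg_k|.\tag{9}$$
By (8), the first term on the right satisfies
$$\sum_e|S\cap S_e|^2=\sum_{k\in S}\ \sum_{e\text{ skips }V_k}|S\cap S_e|\le\sum_{k\in S}\ \sum_{e\text{ skips }V_k}q_e^2\le\frac{|S|\Gamma}4.$$
The second term in (9) has at most two summands. The sum of its squares over all edges is thus at most $2\sum_{k\in S}Q(g_k)\le2K|S|$.

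The triangle inequality in $\ell^2(\mathcal E)$ gives
$$\sqrt{|S|\Gamma}\le\tfrac12\sqrt{|S|\Gamma}+\sqrt{2K|S|},$$
so $\Gamma\le8K$. Substituting into (8) proves the main inequality. The two consequences follow by applying it to one of the skipped layers. ∎

**Proof of Proposition 8.** We use induction on $l$, starting with $m_1=9$.

Every layer is nonempty. Indeed, $t\in V_L$, and if $V_k$ were empty for some $k<L$, then Lemmas 10 and 11 applied to $\{f\le4k\}$ and $\{f\ge4k+4\}$ would give $4\le3$. Given nine consecutive layers, choose a node $z$ in the middle one. Lemma 12 provides a $1$-ball on which $|f-f(z)|\le16$, and this ball lies within the nine layers.

Now let $l<h_n$ and suppose $m_l$ has been found. Put
$$q=\lceil6\beta_{l+1}\rceil,\qquad p=\lfloor4K/q^2\rfloor+1,\qquad m_{l+1}=2q+pm_l.$$
Split a run with at least $m_{l+1}$ thin layers into a left margin, $p$ consecutive blocks and a right margin. Do this so that each margin has at least $q$ thin layers and each block has at least $m_l$.

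An edge from a block to a node outside the run skips an entire margin. By Proposition 5, there are at most $4K/q^2<p$ such edges. Hence some block meets none of them. That block holds an $l$-ball, and the $(l+1)$-ball with the same center lies within the run.

It remains to bound $m_{l+1}$. Since $l<h_n$, we have $3^l<\log n$. Together with $K\ge n^{1/3}$, this gives
$$\beta_l/\beta_{l+1}=K^{-3^{-l}}\le e^{-1/3}<3/4.$$
Using (6) and $q\le7\beta_{l+1}$, we conclude that
$$m_{l+1}\le14\beta_{l+1}+108\beta_l+\frac{108K\beta_l}{9\beta_{l+1}^2}\le(14+81+12)\beta_{l+1}\le108\beta_{l+1}.\qquad∎$$

**Proof of Proposition 9.** Call $|a-b|$ the *length* and $|a-b|^3$ the *cost* of an edge $\{a,b\}$. For $1\le l\le h$, put $b_l=\lceil2^{l-h}\beta_l\rceil$. Then $b_1=1$ and $\beta_h\le b_h\le2\beta_h$.

For each $l<h$, join every multiple $x$ of $b_l$ in $\{0,\dots,N-1\}$ to $b_{l+1}\lfloor x/b_{l+1}\rfloor$, provided the two numbers differ. This creates at most $N/b_l$ edges, each of length at most $b_{l+1}-1<2^{l+1-h}\beta_{l+1}$. By (6), the total cost over all $l<h$ is at most
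$$\sum_{l<h}N\,\frac{8^{\,l+1-h}\beta_{l+1}^3}{2^{\,l-h}\beta_l}=8NK\sum_{l<h}4^{\,l-h}\le\frac83NK.$$

Call the multiples of $b_h$ *hubs*. Every vertex is now within $h-1$ steps of a hub, and the number $p$ of hubs satisfies $p-1<N/b_h\le N/\beta_h$. We connect the hubs according to the cases of Lemma 7.

- In case (I), $N\le\Lambda=\beta_h$, so there is a single hub. The diameter is at most $2h-2=D-2$.
- In case (II), join all pairs of hubs. The diameter is at most $2h-1=D-2$. There are $\binom p2\le(p-1)^2$ such pairs, so the added cost is at most $N^5/\beta_h^2\le N\Lambda^4/\beta_h^2=NK$.
- In case (III), join consecutive hubs. Since $N\le\Lambda/5\le\omega\beta_h$, we have $p-1\le\omega$, and the diameter is at most $2h-2+\omega=D-2$. The added cost is at most $Nb_h^2\le4NK$.

In each case the total cost is at most $7NK\le7\Lambda K/5<2n$. ∎

## Appendix B: Supporting Results

The first lemma is a standard truncation argument.

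**Lemma 10.** *Let $\varphi$ be a unit-current potential for conductances $w$, with maximum value $r$. For $0\le a<b\le r$,*
$$R_w(\{\varphi\le a\},\{\varphi\ge b\})\ge b-a.$$
*In particular, $R_w(i,j)\ge|\varphi(i)-\varphi(j)|$ for all distinct nodes $i,j$.*

*Proof.* Let $g=\min\{\max\{\varphi,a\},b\}$. By (3),
$$Q_w(g)\le\sum_ew_e|\nabla_e\varphi|\,|\nabla_eg|=\int_a^b\sum_{e\in\partial\{\varphi\le u\}}w_e|\nabla_e\varphi|\,du=b-a.$$
The test function $(g-a)/(b-a)$ proves the first claim. For the second, suppose $\varphi(i)<\varphi(j)$, take $a=\varphi(i)$ and $b=\varphi(j)$, and apply (2) to $g$. ∎

The next lemma compares the two networks. It uses the assumption that $\mathcal G$ is simple and unweighted.

**Lemma 11.** *Let $A,B\subset\mathcal N$ be disjoint and nonempty, and let $U=\mathcal N\setminus(A\cup B)$. Then*
$$\widehat R(A,B)\le3+|U|\,R(A,B).$$

*Proof.* Let $r=R(A,B)$, and let $\varphi$ be the unit-current potential from $A$ to $B$ in $\mathcal G$. Applying Thomson's principle in $\widehat{\mathcal G}$ to the associated unit flow gives
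$$\widehat R(A,B)\le\sum_e\frac{|\nabla_e\varphi|^2}{R_e}.$$
Edges inside $A$ or inside $B$ contribute nothing. By Lemma 10, each term is at most $|\nabla_e\varphi|$. So by (3), the edges of the three cuts $\partial A$, $\partial B$ and $\partial\{\varphi\le r/2\}$ contribute at most $3$ in total.

Every remaining edge $e$ has both ends in $U$, on the same side of the level $r/2$. Put $\psi=\min\{\varphi,r-\varphi\}\ge0$, and assign $e$ to an endpoint $i$ at which $\psi$ is largest. Then $|\nabla_e\varphi|=|\nabla_e\psi|\le\psi(i)$.

Let $t_i$ be the number of neighbors of $i$ in $A\cup B$. By (4), $1/R_e\le d_i\le|U|+t_i$, so
$$\frac{|\nabla_e\varphi|^2}{R_e}\le|U|\,|\nabla_e\varphi|^2+t_i\psi(i)^2.$$
At most $|U|$ edges are assigned to any one node. The remaining edges therefore contribute at most
$$|U|\Big(\sum_{e\subseteq U}|\nabla_e\varphi|^2+\sum_{i\in U}t_i\psi(i)^2\Big).$$
Each edge from $i\in U$ to $A\cup B$ has potential drop at least $\psi(i)$. Hence the expression in parentheses is at most $Q(\varphi)=r$. ∎

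The following lemma finds a node with only short edges near any prescribed node. The radius is chosen by the usual point-selection device from analysis.

**Lemma 12.** *Let $f$ be as in Section 4.1. For every node $z$, there is a $1$-ball on which $|f-f(z)|\le16$.*

*Proof.* Let $\nu(r)$ be the number of nodes $i$ with $|f(i)-f(z)|\le r$. This is a nondecreasing, right-continuous step function, so $(8-r)\nu(r)$ attains its maximum on $[0,8]$. Fix a maximizer $r$, and put
$$X=\{i:|f(i)-f(z)|\le r\},\qquad m=|X|,\qquad\delta=(8-r)/2.$$
Comparison with the radius $0$ gives $\delta\ge4/m$. Comparison with the radius $r+\delta$ gives $\nu(r+\delta)\le2m$.

The edges leaving $X$ lie in the boundaries of two sublevel sets of $f$. By (3), $\sum_{e\in\partial X}R_e|\nabla_ef|\le2$. Using (4) and averaging over $X$, we find $x\in X$ with
$$\frac1{d_x}\sum_{j\notin X,\ \{x,j\}\in\mathcal E}|f(x)-f(j)|\le\frac2m.\tag{10}$$

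Suppose $d_x>4m$. Then more than half of the neighbors $j$ of $x$ satisfy $|f(j)-f(z)|>r+\delta$. The left side of (10) would exceed $\delta/2\ge2/m$, which is impossible.

So $d_x\le4m$, and (10) shows that every neighbor $j\notin X$ has $|f(x)-f(j)|\le8$. Thus $|f-f(z)|\le r+8\le16$ on the $1$-ball centered at $x$. ∎

**Proof of Lemma 7.** Write $\theta=\theta_D$. Since $1-\alpha_D=2/(3-\theta)$ and $K=n^{1-\alpha_D}\omega^{-2/3}$, we have
$$\omega K^{(1-\theta)/2}=\Lambda\,\omega^{\theta/3}\in[\Lambda,2\Lambda].\tag{11}$$
The upper bound uses $\theta\le1/(D-1)$ and $\omega\le D\le2^{D-1}$. If $D\ge2h_n$, we also have
$$n^\theta\le n^{3^{1-h_n}}\le e^3.\tag{12}$$

Suppose $D>4h_n$. Then $\omega>D/2$, and
$$\frac13-\alpha_D=\frac{2\theta}{3(3-\theta)}\le\frac\theta3.$$
By (12), $D^{2/3}n^{1/3}\le2^{2/3}e\Lambda\le5\Lambda$.

Suppose $D\le4h_n$, so that $\omega\le2h_n$. We check that $\omega\le\sqrt n$.

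- If $h_n=1$, then either $\omega=1$, or $\omega=2$ and $n>D=4$.
- If $h_n\ge2$, then $\sqrt n>\exp(3^{h_n-1}/2)\ge e\cdot3^{h_n-1}/2\ge2h_n$.

Hence $K\ge(n/\omega)^{2/3}\ge n^{1/3}$.

Finally, if $D\in\{2h,2h+1\}$, then $\omega=1$ and (11) reads $\Lambda=K^{(1-\theta)/2}$. This gives (I) and (II). Otherwise $h=h_n$ and $\omega=D-2h\ge2$. Since $K\le n$, (12) gives
$$\beta_h\le K^{(1-\theta)/2}\le\sqrt K\le e^{3/2}\beta_h\le5\beta_h.$$
Together with (11), this proves (III). ∎

**Proof of Theorem 1, after [3].** Write $\Delta=\Delta(P)$ and $z^k=y^k-\bar y\mathbf 1$. Each update is an orthogonal projection that fixes $\mathbf 1$, so
$$\mathbb E\|z^k\|^2\le(1-\Delta)^k\|y^0\|^2.$$
Markov's inequality gives $T_{ave}(\varepsilon,P)\le\lceil3\log(1/\varepsilon)/\Delta\rceil\le4\log(1/\varepsilon)/\Delta$.

For the lower bound, let $y^0\perp\mathbf 1$ be a unit eigenvector of $\overline W_P$ with eigenvalue $1-\Delta$. Then $\|y^k\|\le1$ always. If $\mathbb P(\|y^k\|\ge\varepsilon)\le\varepsilon$, it follows that
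$$(1-\Delta)^k=\mathbb E\langle y^k,y^0\rangle\le\mathbb E\|y^k\|\le2\varepsilon\le\sqrt\varepsilon.$$
The trace of $I-\overline W_P$ is at most one, so $\Delta\le1/(n-1)\le1/2$. Hence $1-\Delta\ge e^{-2\Delta}$, and $k\ge\log(1/\varepsilon)/(4\Delta)$. ∎
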